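# On the Solvability and Hadamard Well-Posedness of Generalized Mixed Variational Inequalities with Nonconvex Values in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We study generalized mixed variational inequalities on weakly compact convex subsets of a Banach space, for operators with compact, possibly nonconvex values. Monotonicity is assumed in a paired form: each value at $x$ is monotonically related to some value at $y$ lying within distance $\omega(\|x-y\|)$ of it. All such problems are solvable if and only if the space has dimension at most two or $\liminf_{t\to0}\omega(t)/\sqrt t=0$. Under the latter condition and strong monotonicity, the solution set depends continuously on bounded data with a Lipschitz convex term. For $\omega(t)=Lt^\alpha$ and monotonicity of order $q\ge2$ in a $p$-uniformly convex space, the dependence is Hölder continuous when $q<\alpha+1+1/p$. In $\ell_p$ with $2\le p\le q$, this inequality is also necessary for uniformly continuous dependence.

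## 1. Introduction

Hadamard's notion of well-posedness asks for solutions that exist and vary continuously with the data. Tykhonov's notion [1] asks for the convergence of approximate solutions. Lucchetti and Patrone [2] compared the two for convex minimization. For monotone variational inequalities, the underlying existence theorem is due to Browder [3] and to Hartman and Stampacchia [4].

In 2013, Li and Xia [5] studied the Hadamard well-posedness of mixed variational inequalities with a single-valued operator. In 2021, Ceng et al. [6] turned to set-valued operators. Their characterizations concern operators that are monotone, hemicontinuous in the Hausdorff metric, and compact-valued, with no convexity imposed on the values. However, such an operator is necessarily single-valued (Proposition 1). The question behind [6] therefore remains: is there a theory of existence and stability for monotone variational inequalities whose values really are nonconvex sets?

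A suitable form of monotonicity comes from differential inclusions. The relaxed one-sided Lipschitz condition [7] compares each $u\in F(x)$ with *some* $v\in F(y)$, and Donchev, Farkhi, and Mordukhovich [8] also require this $v$ to be close to $u$. For convex values, solvability under the relaxed condition was studied by Beyn and Rieger [9] and by Rieger and Weth [10]. For nonconvex values, the closest results known to us concern $F=I-T$, where $T$ is a set-valued contraction (Nadler [11]; see Lim [12] for stability) or is nonexpansive (Lami Dozo [13], Lim [14]).

We answer the question for compact-valued operators satisfying the condition of [8] on weakly compact convex sets. In contrast with the single-valued theory, the answer depends on the modulus of continuity.

- In every Banach space of dimension at least three, the threshold for existence is the Hölder exponent $1/2$. In the plane, any modulus suffices (Theorems 1 and 2).
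- Above this threshold, strong monotonicity gives the classical error bounds and Hadamard well-posedness in every Banach space (Theorem 3).
- For Hölder exponent $\alpha$ and monotonicity of order $q\ge2$ in a $p$-uniformly convex space, stability holds when $q<\alpha+1+1/p$. This second threshold is exact for uniform stability in $\ell_p$ with $2\le p\le q$ (Theorems 4 and 5).

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $K\subset X$ is nonempty, convex, and weakly compact. The function $\phi:X\to\mathbf R\cup\{+\infty\}$ is convex and lower semicontinuous, and $K_\phi=K\cap\operatorname{dom}\phi\ne\emptyset$. We write $\mathcal H$ for the Hausdorff metric, $B(x,t)$ for a closed ball, and $d(x,A)$ for the distance to a set, with $d(x,\emptyset)=\infty$. The problem is

$$
\mathrm{GMVI}(F,\phi,K):\quad\text{find }x\in K,\ u\in F(x)\text{ with }\ \langle u,x-y\rangle+\phi(x)-\phi(y)\le0\quad\forall y\in K_\phi. \tag{1}
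$$

The set of these $x$ is denoted by $S(F,\phi,K)$. Put

$$
f_u=\langle u,\cdot\rangle+\phi,\qquad g(x,u)=f_u(x)-\min_Kf_u. \tag{2}
$$

The gap $g$ is nonnegative and norm lower semicontinuous on $K\times X^*$, and the inequality in (1) says that $g(x,u)=0$.

The following observation is classical; compare [15].

**Proposition 1.** *Let $F:X\to2^{X^*}$ be monotone in the usual sense, with nonempty values. If $\mathcal H(F(x+th),F(x))\to0$ as $t\downarrow0$ for all $x,h$, then $F$ is single-valued.*

*Proof.* Given $u,u'\in F(x)$, choose $v_t\in F(x+th)$ with $v_t\to u$. Since $\langle v_t-u',h\rangle\ge0$, we get $\langle u-u',h\rangle\ge0$ for every $h$. ∎

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$.

*Definition 1* (compare [8]). Let $D\subset X$ be bounded and convex, let $\omega$ be a modulus, and let $\gamma:[0,\infty)\to[0,\infty)$. A mapping $F:D\to2^{X^*}$ is *$(\omega,\gamma)$-monotone* if its values are nonempty and norm compact, and for all $x,y\in D$ and $u\in F(x)$ there is $v\in F(y)$ with

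$$
\|u-v\|\le\omega(\|x-y\|),\qquad\langle u-v,x-y\rangle\ge\gamma(\|x-y\|). \tag{3}
$$

We call $v$ a *partner* of $u$ at $y$. When $\gamma=0$, we say that $F$ is *$\omega$-monotone*. We always assume $K\subset D$.

Such an $F$ is bounded and $\mathcal H$-continuous, so its graph over a norm compact set is compact. Under sums, both $\omega$ and $\gamma$ add. If $T$ is a compact-valued $k$-Lipschitz mapping in a Hilbert space and $k\le1$, then $I-T$ is $((1+k)t,(1-k)t^2)$-monotone. The example $T(z)=\{w/2:w^2=z^3\}$ on the complex unit disc shows that $F$ need not have a continuous selection.

The main condition on the modulus is

$$
\liminf_{t\downarrow0}\frac{\omega(t)}{\sqrt t}=0. \tag{4}
$$

It is preserved when $\omega(t)$ is replaced by $C\omega(Ct)+Ct$.

*Definition 2.* Let $\epsilon,r\ge0$. A pair $(x,u)$ with $x\in K_\phi$ and $u\in F(x)$ is an *$(\epsilon,r)$-solution* if

$$
f_u(x)-f_u(y)\le\epsilon+r\|x-y\|\qquad\forall y\in K_\phi.
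$$

Solutions need not be unique even for $F(x)=\{x,x+1\}$ on an interval. We therefore formulate well-posedness for the whole solution set.

*Definition 3.* Let $\mathcal P(\omega,\gamma,\Lambda)$ be the class of triples $(F,\phi,K)$ such that $F$ is $(\omega,\gamma)$-monotone on some $D\supset K$, the values of $F$ lie in $B(0,\Lambda)$, and $\phi$ is finite and $\Lambda$-Lipschitz on $D$. For two triples with the same $D$, put

$$
\delta_F=\sup_{x\in D}\mathcal H(F(x),F'(x)),\qquad\delta_\phi=\sup_D|\phi-\phi'|,\qquad\delta_K=\mathcal H(K,K').
$$

The class is *uniformly Hadamard well-posed* if all its solution sets are nonempty and norm compact, and

$$
\mathcal H\bigl(S(F,\phi,K),S(F',\phi',K')\bigr)\to0\quad\text{as }\delta_F+\delta_\phi+\delta_K\to0,
$$

uniformly over all such pairs of triples.

For single-valued monotone operators, the gap is known to decrease in the direction of a minimizer of $f_u$; see [16, 17]. The next lemma combines this idea with a minimization in the style of Ekeland [18]. Passing to a partner causes an error of order $\omega^2$, which explains (4).

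**Lemma 1.** *Let $K$ be finite dimensional, and let $F$ be $(\omega,\mu t^2)$-monotone, where $\mu>0$ and (4) holds. Then $S(F,\phi,K)$ is nonempty and compact, and every $(\epsilon,r)$-solution $(x_0,u_0)$ satisfies*

$$
d\bigl(x_0,S(F,\phi,K)\bigr)\le r/\mu+\sqrt{\epsilon/\mu}. \tag{5}
$$

*Proof.* The graph $\Gamma$ of $F$ over $K$ is compact and $g$ is lower semicontinuous, so the solution set is compact. We first prove

$$
d\bigl(x_0,S(F,\phi,K)\bigr)\le\sqrt{g(x_0,u_0)/\mu}\qquad(x_0\in K_\phi,\ u_0\in F(x_0)), \tag{6}
$$

which includes existence.

Let $|\cdot|$ be a Euclidean norm on $\operatorname{span}K$. Adding $\eta|\cdot|^2$ to $\phi$ changes $g$ by $O(\eta)$, uniformly. By compactness of $\Gamma$, it suffices to prove (6) after this change, for each $\eta>0$. There is then $c>0$ such that the minimizer $y$ of any $f_u$ on $K$ satisfies $f_u(z)\ge f_u(y)+c\|z-y\|^2$ on $K$. Consequently,

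$$
\min_Kf_v\ge f_v(y)-\frac{\|v-u\|^2}{4c}\qquad\forall v\in X^*. \tag{7}
$$

Fix $0<\nu<\mu$, and let $(x,u)$ minimize $\sqrt{g(x,u)}+\sqrt\nu\,\|x-x_0\|$ on $\Gamma$. Then $\|x-x_0\|\le\sqrt{g(x_0,u_0)/\nu}$. We claim that $a=g(x,u)$ is zero.

Suppose that $a>0$. Let $y$ minimize $f_u$ on $K$, and put $b=\|y-x\|>0$. For $0<s<1$, let $x_s=x+s(y-x)$, and let $v$ be a partner of $u$ at $x_s$. Convexity gives $g(x_s,u)\le(1-s)a$. Since $x_s-y=-\frac{1-s}{s}(x_s-x)$, (3) and (7) give

$$
\begin{aligned}
g(x_s,v)&\le g(x_s,u)+\langle v-u,x_s-y\rangle+\frac{\omega(sb)^2}{4c}\\
&\le(1-s)a-\mu s(1-s)b^2+\frac{\omega(sb)^2}{4c}.
\end{aligned}
$$

By (4), the last term is $o(s)$ along some sequence $s\downarrow0$. Since $a+\mu b^2\ge2b\sqrt{a\mu}$, along this sequence

$$
\sqrt{g(x_s,v)}\le\sqrt a-sb\sqrt\mu+o(s).
$$

The penalty term increases by at most $sb\sqrt\nu$, which contradicts minimality. Thus $a=0$, and letting $\nu\uparrow\mu$ proves (6).

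Now let $(x_0,u_0)$ be an $(\epsilon,r)$-solution, and take $\rho>r/\mu+\sqrt{\epsilon/\mu}$. On $K\cap B(x_0,\rho)$, its gap is at most $\epsilon+r\rho<\mu\rho^2$. By (6), the problem on this smaller set has a solution $(x,u)$ with $\|x-x_0\|<\rho$. Then $x$ is a local, hence global, minimizer of $f_u$ on $K$. This proves (5). ∎

## 3. Solvability

In this section, we determine when all $\omega$-monotone problems in a given space have solutions. A single-valued $G:K\to X^*$ is called *hemicontinuous* if $s\mapsto\langle G(x+s(y-x)),y-x\rangle$ is continuous at $0+$ for all $x,y\in K$.

The obstacle in infinite dimensions is that Minty's argument alone does not place a weak\* limit of values in the nonconvex set $F(x)$. We overcome it by applying Lemma 1 on a Euclidean simplex. This plays the role that Opial's condition has in [13], but requires nothing of $X$.

**Lemma 2.** *Let $F$ be $\omega$-monotone, let (4) hold, and let $G$ be hemicontinuous. Let $x_i\in K$ and $u_i\in F(x_i)$ be nets such that $x_i\rightharpoonup x$ and*

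$$
\limsup_i\{\langle u_i+G(y),x_i-y\rangle+\phi(x_i)-\phi(y)\}\le0\qquad\forall y\in K_\phi. \tag{8}
$$

*Then $x\in S(F+G,\phi,K)$. If $F$ is $(\omega,\mu t^q)$-monotone with $\mu,q>0$, then also $\|x_i-x\|\to0$.*

*Proof.* The sets $K$ and $F(K)$ are bounded, and $\phi$ is weakly lower semicontinuous. Hence (8) gives $x\in K_\phi$, and the choice $y=x$ gives $\limsup_i\langle u_i,x_i-x\rangle\le0$.

A bounded weakly null net tends to zero uniformly on norm compact subsets of $X^*$. Comparing $u_i$ with a partner in the compact set $F(x)$, we therefore obtain

$$
\langle u_i,x_i-x\rangle\to0. \tag{9}
$$

Under the additional hypothesis, the same comparison gives $\mu\|x_i-x\|^q\to0$.

Pass to a subnet on which $u_i$ converges weak\* to some $u$. By (8) and (9),

$$
\langle u+G(y),x-y\rangle+\phi(x)-\phi(y)\le0\qquad\forall y\in K_\phi.
$$

Replace $y$ by $x+s(y-x)$, use the convexity of $\phi$, divide by $s$, and let $s\downarrow0$. This gives the same inequality with $G(x)$ in place of $G(y)$. It remains to find $v\in F(x)$ such that

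$$
\langle v-u,y-x\rangle\ge0\qquad\forall y\in K. \tag{10}
$$

After translating $K$ and subtracting $u$ from $F$, we may assume $x=0$ and $u=0$; relation (9) is preserved. Since $F(0)$ is compact, it suffices to satisfy (10) at finitely many points $y_1,\dots,y_m\in K$.

Let $\Delta$ be the convex hull of $0$ and the unit coordinate vectors in the Euclidean space $\mathbf R^{1+m}$. For $z=(s,\lambda)$, define

$$
L_iz=sx_i+\sum_{j=1}^m\lambda^jy_j,\qquad\Phi_i(z)=z+L_i^*F(L_iz)\quad(z\in\Delta).
$$

The linear maps $L_i$ are uniformly bounded and send $\Delta$ into $K$. Each $\Phi_i$ is $(t+C\omega(Ct),t^2)$-monotone.

Put $e=(1,0,\dots,0)$. By (9) and weak\* convergence, $L_i^*u_i\to0$. The pair $(e,e+L_i^*u_i)$ is therefore a $(0,r_i)$-solution of $\mathrm{GMVI}(\Phi_i,0,\Delta)$, with $r_i=|e+L_i^*u_i|\to1$. Lemma 1 yields $z_i=(s_i,\lambda_i)\in\Delta$ and $v_i\in F(L_iz_i)$ such that

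$$
|z_i-e|\le r_i,\qquad\langle z_i+L_i^*v_i,z_i-z\rangle\le0\quad\forall z\in\Delta. \tag{11}
$$

Let $w_i$ be a partner of $v_i$ at $L_i(0,\lambda_i)$. Taking $z=(0,\lambda_i)$ in (11), we obtain

$$
s_i^2\le-s_i\langle v_i,x_i\rangle\le-s_i\langle w_i,x_i\rangle.
$$

All $w_i$ lie in the compact set $F(\operatorname{conv}\{0,y_1,\dots,y_m\})$, so $s_i\to0$. The first inequality in (11) now gives

$$
|\lambda_i|^2\le r_i^2-(1-s_i)^2\to0.
$$

Thus $z_i\to0$, and $L_iz_i\to0$ in norm. Hence $(v_i)$ has a norm cluster point $v\in F(0)$. Testing (11) at the vertex corresponding to $y_j$ gives $\langle v,y_j\rangle\ge0$ for each $j$. This proves (10). ∎

**Theorem 1.** *Let $X$ be any Banach space. Let $F$ be $\omega$-monotone, where $\omega$ satisfies (4), and let $G:K\to X^*$ be monotone and hemicontinuous. Then $\mathrm{GMVI}(F+G,\phi,K)$ has a solution.*

*Proof.* Let $E$ be a finite dimensional subspace meeting $K_\phi$. Give $E$ a Euclidean norm and restrict all functionals to $E$. Let $A$ be a maximal monotone extension in $E$ of $G|_{K\cap E}$. Its Yosida approximation $A_\lambda$ is monotone and Lipschitz, and $A_\lambda x\in A(x-\lambda A_\lambda x)$ [19]. Hence, for $x,y\in K\cap E$,

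$$
\langle A_\lambda x-G(y),x-y\rangle\ge\lambda\langle A_\lambda x-G(y),A_\lambda x\rangle\ge-\tfrac\lambda4|G(y)|^2. \tag{12}
$$

By Lemma 1, the problem for $F+A_\lambda+\lambda I$ on $K\cap E$ has a solution. Let $\lambda\downarrow0$, using (12) and compactness of the graph of $F$ over $K\cap E$. We obtain $x_E\in K\cap E$ and $u_E\in F(x_E)$ with

$$
\langle u_E+G(y),x_E-y\rangle+\phi(x_E)-\phi(y)\le0\qquad\forall y\in K_\phi\cap E.
$$

Direct the subspaces $E$ by inclusion, and apply Lemma 2 to a weakly convergent subnet of $(x_E)$. ∎

**Corollary 1.**

*(i) Let $X$ be reflexive. Suppose that on each ball $F:X\to2^{X^*}$ is $\omega$-monotone for some $\omega$ satisfying (4), and that $\min_{u\in F(x)}\langle u,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $F(X)=X^*$.*

*(ii) Let $X$ be a Hilbert space and $T:K\to2^K$. If $I-T$ is $\omega$-monotone and (4) holds, then $T$ has a fixed point.*

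*Proof.* (i) Given $\xi\in X^*$, solve the problem for $F-\xi$ with $\phi=0$ on a large ball centered at $0$. Testing with $y=0$ shows that the solution $x$ is interior, so $\xi\in F(x)$.

(ii) Theorem 1 gives $x\in K$ and $a\in T(x)$ with $\langle x-a,x-y\rangle\le0$ on $K$. Take $y=a$. ∎

Next, we show that (4) is exactly the condition needed.

**Theorem 2.** *For a Banach space $X$ and a modulus $\omega$, the following are equivalent:*

*(i) $\mathrm{GMVI}(F,\phi,K)$ has a solution for all $K,\phi$ as in Section 2 and all $\omega$-monotone $F$;*

*(ii) $\dim X\le2$, or $\omega$ satisfies (4).*

*Proof.* **(i) ⇒ (ii).** In Euclidean $\mathbf R^3$, put

$$
K_0=B(0,4),\qquad F_0(x)=\{u:\ |u|\ge1,\ |u-x|\le3\}. \tag{13}
$$

An interior solution of $\mathrm{GMVI}(F_0,0,K_0)$ would require $0\in F_0(x)$. If $|x|=4$, then $\langle u,x\rangle\ge4$ for all $u\in F_0(x)$, so (1) fails at $y=0$. Thus there is no solution.

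We claim that $F_0$ is $(7\sqrt t,t^2/4)$-monotone on $K_0$. Fix $x,y\in K_0$ and $u\in F_0(x)$. Put $t=|x-y|$, $b=u-x$, and

$$
\psi(z)=\frac{-2\langle b,z\rangle}{8+|z|^2},\qquad T(z)=\frac{b}{\max\{1,\psi(z)\}}.
$$

Direct computation gives

$$
\nabla\psi(z)=\frac{-2(b+\psi(z)z)}{8+|z|^2},\qquad|b+\psi(z)z|^2=|b|^2-8\psi(z)^2.
$$

Since $|b|\le3$, we have $|\nabla\psi|\le1/4$ wherever $\psi\ge1$. Hence $T$ is $3/4$-Lipschitz. Also $-2\langle b,x\rangle=|b|^2+|x|^2-|u|^2\le8+|x|^2$, so $T(x)=b$. The point $v_0=y+T(y)$ therefore satisfies

$$
|v_0-u|\le\tfrac74t,\qquad\langle v_0-u,y-x\rangle\ge\tfrac14t^2,\qquad|v_0-y|\le3.
$$

By the definition of $T$,

$$
|v_0-y|^2-|v_0|^2=-|y|^2-2\langle T(y),y\rangle\le8. \tag{14}
$$

If $|v_0|\ge1$, take $v=v_0$. Otherwise, choose a unit vector $e$ orthogonal to both $x$ and $y$, with $\langle v_0,e\rangle\ge0$. Take $v=v_0+se$, where $s>0$ and $|v|=1$. Then

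$$
s^2\le1-|v_0|^2\le2|u-v_0|\le\tfrac72t.
$$

Replacing $v_0$ by $v$ changes neither $\langle v_0-u,y-x\rangle$ nor the left side of (14). In particular, $|v-y|^2\le9$.

In both cases, $v\in F_0(y)$ and $|v-u|\le\frac74t+\sqrt{7t/2}\le7\sqrt t$, because $t\le8$. This proves the claim.

Now suppose that $\dim X\ge3$ and (4) fails. Choose bounded linear maps $J:\mathbf R^3\to X$ and $P:X\to\mathbf R^3$ with $PJ=I$, and put $K=JK_0$. Since $\omega$ is nondecreasing, $\omega(t)\ge c\sqrt t$ on $[0,\operatorname{diam}K]$ for some $c>0$. For small $\eta>0$, the mapping $F(x)=\eta P^*F_0(Px)$ is $\omega$-monotone on $K$, and $S(F,0,K)=\emptyset$.

**(ii) ⇒ (i).** By Theorem 1, it remains to treat Euclidean $\mathbf R^2$ with an arbitrary modulus; lower dimensions embed into this case.

The Lipschitz convex functions $\phi_k(x)=\min_{y\in K}\{\phi(y)+k|x-y|\}$ increase to $\phi$ on $K$. Solution pairs for $\phi_k$ satisfy $\langle u_k,x_k-y\rangle+\phi_j(x_k)\le\phi(y)$ for $j\le k$, so their cluster points solve the problem for $\phi$. We may thus assume that the functions $f_u$, $u\in F(K)$, have a common Lipschitz constant $\Lambda$.

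Let $\Gamma$ be the graph of $F$ over $K$, and let $[s_0,s_1]$ be the projection of $K$ on the first axis. The endpoints of the slice $I(s)=\{z\in K:z_1=s\}$ are continuous in $s$, since an upper semicontinuous concave function on a compact interval is continuous. Hence $g$ and

$$
g_0(x,u)=f_u(x)-\min_{I(x_1)}f_u
$$

are continuous on $\Gamma$.

Suppose there is no solution. Then $g\ge2c$ on $\Gamma$ for some $c>0$. Let $Z^+$ consist of the pairs $(x,u)\in\Gamma$ with $g_0(x,u)\le c$ for which $f_u$ has a minimizer $z$ on $K$ with $z_1\ge x_1$. Define $Z^-$ in the same way with $z_1\le x_1$. These compact sets cover $\{g_0\le c\}$. They are disjoint, because minimizers on both sides would give a minimizer on $I(x_1)$, and then $g=g_0\le c$.

Fix a small $t>0$, and perform the following procedure from a pair $(x,u)\in\Gamma$. Let $z$ minimize $f_u$ on $I(x_1)$. If $|z-x|\le t$, stop; then $g_0(x,u)\le\Lambda t$. Otherwise, move a distance $t$ from $x$ toward $z$, reaching $x'$. Let $u'$ be a partner of $u$ at $x'$, and let $z'$ minimize $f_{u'}$ on the same slice.

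- If $z'-x'$ is a nonnegative multiple of $x'-x$, then $\langle u'-u,x'-z'\rangle\le0$. Hence $g_0(x',u')\le f_u(x')-f_u(z')\le g_0(x,u)$. Continue with $x',u',z'$.
- Otherwise, $x'$ lies between $z'$ and $z$, so $f_u(x')\le f_u(z')$. Hence $g_0(x',u')\le\omega(t)\operatorname{diam}K$. Stop.

All moves have the same direction and length, so the procedure terminates. Its final value of $g_0$ tends to zero with $t$. Starting over $I(s_0)$, we see that $Z^+\ne\emptyset$.

If the procedure starts in $Z^+$ and $t$ is small, then it stays in $\{g_0\le c\}$, and its steps are too short to reach $Z^-$. By compactness, each slice carrying a point of $Z^+$ therefore carries a point of $Z^+$ with $g_0=0$.

Choose $(x,u)\in Z^+$ with $x_1$ maximal and $g_0(x,u)=0$. Since $(x,u)\notin Z^-$, we have $x_1<s_1$. Taking partners, we find points of $\Gamma$ arbitrarily close to $(x,u)$ with larger first coordinate. The sufficiently close ones satisfy $g_0\le c$ and lie outside $Z^-$. They belong to $Z^+$, which contradicts maximality. ∎

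*Remark 1.* Example (13) shows that strong monotonicity does not restore existence at exponent $1/2$. It also explains our choice of gap. The function $\sup_y\inf_u\langle u,x-y\rangle$ used in [6] vanishes at $x=0$ in this example, although there is no solution.

## 4. Metric Estimates and Conditions for Hadamard Well-Posedness

In this section, we estimate the distance from approximate solutions to exact ones. The following lemma converts such estimates into continuous dependence.

**Lemma 3.** *Let $(F,\phi,K)$ and $(F',\phi',K')$ belong to $\mathcal P(\omega,\gamma,\Lambda)$, with the same $D$. For each $x'\in S(F',\phi',K')$, the first problem has an $(\epsilon,r)$-solution $(x_0,u_0)$ with*

$$
\|x_0-x'\|\le\delta_K,\qquad\epsilon=2\delta_\phi+4\Lambda\delta_K,\qquad r=\delta_F+\omega(\delta_K). \tag{15}
$$

*Proof.* Let $u'\in F'(x')$ be as in (1). Choose $x_0\in K$ within $\delta_K$ of $x'$, and $u_0\in F(x_0)$ with $\|u_0-u'\|\le r$. Given $y\in K$, choose $y'\in K'$ within $\delta_K$ of $y$. Then

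$$
\langle u',x_0-y\rangle+\phi(x_0)-\phi(y)\le\langle u',x'-y'\rangle+\phi'(x')-\phi'(y')+\epsilon\le\epsilon.
$$

Replacing $u'$ by $u_0$ on the left adds at most $r\|x_0-y\|$. ∎

**Theorem 3.** *Let $X$ be any Banach space, let $\mu>0$, and let (4) hold. If $F$ is $(\omega,\mu t^2)$-monotone, then $S(F,\phi,K)$ is nonempty and norm compact, and (5) holds for every $(\epsilon,r)$-solution. The class $\mathcal P(\omega,\mu t^2,\Lambda)$ is uniformly Hadamard well-posed, with*

$$
\mathcal H\bigl(S(F,\phi,K),S(F',\phi',K')\bigr)\le\delta_K+\frac{\delta_F+\omega(\delta_K)}{\mu}+\sqrt{\frac{2\delta_\phi+4\Lambda\delta_K}{\mu}}. \tag{16}
$$

*Proof.* Existence follows from Theorem 1. Every net of solutions has a weakly convergent subnet, which converges in norm to a solution by Lemma 2. This gives compactness.

Let $(x_0,u_0)$ be an $(\epsilon,r)$-solution. For each finite dimensional subspace $E\ni x_0$, Lemma 1 gives a solution $x_E$ on $K\cap E$ with $\|x_E-x_0\|\le r/\mu+\sqrt{\epsilon/\mu}$. By Lemma 2, a subnet converges to a solution on $K$, which proves (5). Applying Lemma 3 in both directions gives (16). ∎

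We now consider monotonicity of higher order. For $p\ge2$, the space $X$ is *$p$-uniformly convex* if its modulus of convexity is at least $ct^p$ for some $c>0$. Hilbert spaces have this property with $p=2$, and $\ell_p$ has it with exponent $p$.

Put $p'=p/(p-1)$. By Lindenstrauss' duality formula [20], the modulus of smoothness of $X^*$ is then at most $Ct^{p'}$. If $\xi\ne0$ and $e\in X$ is a unit vector with $\langle\xi,e\rangle=\|\xi\|$, then $\|\xi-\eta\|\ge\|\xi\|-\langle\eta,e\rangle$. It follows that

$$
\|\xi+\eta\|\le\|\xi\|+\langle\eta,e\rangle+C_X\|\eta\|^{p'}\|\xi\|^{1-p'}\qquad\forall\eta\in X^*. \tag{17}
$$

For $0<\alpha\le1$ and $q\ge2$, define

$$
\kappa=\alpha+1+\frac1p-q,\qquad\text{and, if }\kappa>0,\qquad\theta=\frac{p\kappa}{p\kappa+q-2}\in(0,1]. \tag{18}
$$

**Theorem 4.** *Let $X$ be $p$-uniformly convex, and let $F$ be $(Lt^\alpha,\mu t^q)$-monotone, where $L,\mu>0$, $0<\alpha\le1$, $q\ge2$, and $\kappa>0$. Then $S(F,\phi,K)$ is nonempty and norm compact. If $(x_0,u_0)$ is an $(\epsilon,r)$-solution and $\bar r=r+(1+L)\epsilon^{\alpha/(1+\alpha)}\le1$, then*

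$$
d\bigl(x_0,S(F,\phi,K)\bigr)\le C\,\bar r^{\,\theta}, \tag{19}
$$

*where $C$ depends only on $C_X,p,q,\alpha,L,\mu$. Consequently, $\mathcal P(Lt^\alpha,\mu t^q,\Lambda)$ is uniformly Hadamard well-posed, with a Hölder estimate for small perturbations.*

*Proof.* Since $\kappa>0$ implies $\alpha>1/2$, existence and compactness follow as in Theorem 3.

We first describe one step of an iteration. Let $(x,u)$ be an $(\epsilon,r)$-solution, let $t>0$, and let $y$ minimize $f_u$ on $K\cap B(x,t)$. The point $x\in K_\phi$ is interior to the ball, so the subdifferential sum rule applies. With $\iota_K$ the indicator function of $K$, it gives $\xi\in\partial(f_u+\iota_K)(y)$ such that

$$
t\|\xi\|=\langle\xi,x-y\rangle\le f_u(x)-f_u(y)\le\epsilon+rt. \tag{20}
$$

If $v$ is a partner of $u$ at $y$, then $(y,v)$ is a $(0,\|\xi+v-u\|)$-solution.

When $\epsilon>0$, one step with $t=\epsilon^{1/(1+\alpha)}$ produces a $(0,\bar r)$-solution at distance at most $t\le\bar r^{\,\theta}$. It therefore suffices to treat $\epsilon=0$ and $0<r\le1$.

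Put

$$
m=p\kappa+q-2=p\alpha-(p-1)(q-1).
$$

Then $0<m\le\alpha\le q-1$ and $\alpha p'-(q-1)=(p'-1)m$. Hence, for a sufficiently small constant $c>0$, the choice $t=cr^{1/m}$ gives

$$
Lt^\alpha\le\frac r4,\qquad C_X(Lt^\alpha)^{p'}\Bigl(\frac r2\Bigr)^{1-p'}\le\frac\mu2t^{q-1}\le\frac r4\qquad(0<r\le1). \tag{21}
$$

Take one step with this $t$. By (20), $\|\xi\|\le r$. We claim that

$$
\|\xi+v-u\|\le r-\tfrac\mu2t^{q-1}. \tag{22}
$$

If $\|\xi\|\le r/2$, the left side is at most $3r/4$, and (22) follows from (21). Otherwise, $e=(x-y)/t$ is a unit vector norming $\xi$, and $\langle v-u,e\rangle\le-\mu t^{q-1}$. Then (22) follows from (17) and (21).

Iteration produces $(0,r_k)$-solutions $(x_k,u_k)$ with

$$
r_0=r,\qquad\|x_{k+1}-x_k\|\le t_k=cr_k^{1/m},\qquad r_{k+1}=r_k-\tfrac\mu2t_k^{q-1}.
$$

The numbers $r_k$ decrease to zero, and

$$
\sum_kt_k=\frac{2c^{2-q}}{\mu}\sum_k(r_k-r_{k+1})\,r_k^{-(q-2)/m}\le\frac{2c^{2-q}}{\mu}\int_0^rs^{-(q-2)/m}\,ds=\frac{2c^{2-q}}{\mu\theta}\,r^\theta.
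$$

Thus $x_k$ converges to some $x\in K$, and $(u_k)$ has a norm cluster point $u\in F(x)$. Since $g(x_k,u_k)\le r_k\operatorname{diam}K$, we have $g(x,u)=0$. This proves (19). The last assertion follows from Lemma 3. ∎

For single-valued operators, uniform monotonicity of any order gives stability. The next theorem shows that the restriction $\kappa>0$ is nevertheless needed here.

**Theorem 5.** *Let $2\le p\le q$ and $0<\alpha\le1$, and put $L=18+p$ and $\mu=\min\{1/8,2^{2-p}\}$. Suppose that either*

*(i) $\kappa\le0$, $0<\delta\le1$, and $\rho=1/2$; or*

*(ii) $\kappa>0$, $q>2$, $\delta>0$ is sufficiently small, and $\rho=(\delta/16)^\theta$.*

*Then there are a compact convex $K\subset\ell_p$, an $(Lt^\alpha,\mu t^q)$-monotone $F$ on $K$ with values in $B(0,26)$, and a unit functional $e$ such that*

$$
0\in S(F,0,K),\qquad d\bigl(0,S(F+\delta e,0,K)\bigr)\ge\rho. \tag{23}
$$

*In case (i) with $p=2$, one can choose $K,F,e$ in $\mathbf R^3$, independently of $\delta$.*

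*Proof.* Put $r=0$ in case (i) with $p=2$, and $r=\delta/2$ otherwise. In case (ii) we have $\theta<1$. Thus in all cases we may assume

$$
0\le r\le\rho\le\tfrac12,\qquad r<\delta<3\rho.
$$

We work in the coordinate subspace $\ell_p^{1+n}$. If $p=2$, take $n=2$. If $p>2$, take $n$ so large that

$$
14\,n^{-1/p'}\le\bigl(r/(8\rho)\bigr)^{\alpha/(q-2)}. \tag{24}
$$

Let $K$ be the ball of radius $\rho$ about $0$ in this subspace. Write $x=(x_1,x')$ and $u=(a,b)\in\mathbf R\times\ell_{p'}^n$, and put $e=(1,0)$.

The mapping $M(x)=(|x_j|^{p-2}x_j)_j$ satisfies on $K$ the standard inequalities

$$
\|M(x)\|\le\rho,\qquad\|M(x)-M(y)\|\le(p-1)\|x-y\|,\qquad\langle M(x)-M(y),x-y\rangle\ge2^{2-p}\|x-y\|^p.
$$

With $k(x)=2-x_1/\rho\in[1,3]$, define

$$
\begin{aligned}
Q(x)&=\{(a,b):a+k(x)(\|b\|+r)\ge2r\},\\
P(x)&=\{(a,b):a\le M(x)_1-4\rho\},\\
F(x)&=B(M(x),25)\cap\bigl(P(x)\cup Q(x)\bigr).
\end{aligned}
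$$

The values of $F$ are nonempty and compact, and $0\in F(0)$. Since $r<\delta<3\rho$, the point $-\delta e$ lies in no $F(x)$. Every solution for $F+\delta e$ therefore has norm $\rho$. This gives (23).

It remains to find partners. Let $u=(a,b)\in F(x)$ and $y\in K\setminus\{x\}$. Put

$$
h=y-x=(h_1,h'),\qquad t=\|h\|\le1,\qquad\tau=t^{q-1}\le t.
$$

Every point outside $P(y)\cup Q(y)$ has first component of absolute value less than $5\rho$ and second component of norm less than $6\rho$. Its norm is thus less than $11\rho$. Consequently, if $\|u\|\ge13\rho$ or $u\in P(x)$, then $u+M(y)-M(x)$ belongs to $F(y)$ and is a partner.

Assume now that $u\in Q(x)$ and $\|u\|<13\rho$, and put $N=\|b\|+r<14\rho$. It suffices to find $v\in Q(y)$ with

$$
\|v-u\|\le18t^\alpha,\qquad\langle v-u,h\rangle\ge\tau t/8, \tag{25}
$$

because the first inequality implies $\|v-M(y)\|\le25$.

*Case 1: $h_1\ge-t/8$.* Let $\zeta$ be a unit functional with $\langle\zeta,h'\rangle=\|h'\|$, and take

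$$
v=\bigl(a+3\tau+14\max\{h_1,0\},\ b+\tau\zeta\bigr).
$$

Since $k(y)=k(x)-h_1/\rho\le3$ and $N<14\rho$, we have $v\in Q(y)$. Also $\|v-u\|\le18t$. Using $\|h'\|\ge t-|h_1|$, we get

$$
\langle v-u,h\rangle\ge\tau(3h_1+\|h'\|)\ge\tau t/2.
$$

*Case 2: $h_1<-t/8$ and $N\ge8\rho t^{q-2}$.* Here $(k(y)-k(x))N\ge\tau$. Thus $v=(a-\tau,b)$ lies in $Q(y)$ and satisfies (25).

*Case 3: $h_1<-t/8$ and $N<8\rho t^{q-2}$.* Define $\sigma>0$ by $\sigma^{p'}=(\|b\|+\tau)^{p'}-\|b\|^{p'}$. Since $t\le2\rho$, we have $\|b\|+\tau\le10\rho t^{q-2}$. The mean value theorem gives

$$
\sigma\le(p'\tau)^{1/p'}(10\rho t^{q-2})^{1/p}\le7\rho^{1/p}t^{\alpha-\kappa}\le7t^\alpha.
$$

The last inequality is immediate in case (i). In case (ii), it follows from $8\rho^{1/\theta}=r<8\rho t^{q-2}$, which gives $t^\kappa>\rho^{1/p}$.

We choose $w$ such that

$$
\|b\pm w\|\ge\|b\|+\tau,\qquad\|w\|\le8t^\alpha. \tag{26}
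$$

If $p=2$, take $w\perp b$ of length $\sigma$. If $p>2$, choose a coordinate $j$ with $|b_j|\le n^{-1/p'}\|b\|$, and let $w$ be $\sigma+2|b_j|$ times the $j$th unit vector. Then $|b_j\pm w_j|^{p'}\ge\sigma^{p'}+|b_j|^{p'}$, which gives the first inequality in (26). The second follows from (24), because $\|b\|<7$ and $t^{q-2}>r/(8\rho)$.

Choose the sign of $w$ so that $\langle w,h'\rangle\ge0$, and take $v=(a-\tau,b+w)$. Since $k(y)\ge k(x)\ge1$, (26) gives $v\in Q(y)$. Both inequalities in (25) hold, and all cases are covered. ∎

**Corollary 2.** *Let $X=\ell_p$, $2\le p\le q$, and $0<\alpha\le1$. The classes $\mathcal P(Lt^\alpha,\mu t^q,\Lambda)$ are uniformly Hadamard well-posed for all $L,\mu,\Lambda>0$ if and only if*

$$
q<\alpha+1+1/p.
$$

*The same statement, with $p=2$, holds in every Hilbert space of dimension at least three.*

*Proof.* Combine Theorem 4 with Theorem 5(i). ∎

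*Remark 2.* For Lipschitz pairings in a Hilbert space of dimension at least three, the condition is $q<5/2$. For Lipschitz pairings in $\ell_p$, $p\ge2$, with the natural order $q=p$, it is $p<1+\sqrt2$. Beyond these values, solutions still exist by Theorem 1, but uniform stability is lost. When $q>2$, Theorem 5(ii) also shows that the exponent $\theta$ is optimal for perturbations of the operator in $\ell_p$, $2\le p\le q$.

## 5. Concluding Remarks

Theorem 1 contains the Browder–Hartman–Stampacchia theorem on weakly compact convex sets [3, 4]. Through Corollary 1, it also contains the Hilbert space case of the fixed point theorems for compact-valued nonexpansive self-mappings in [13, 14]. Theorem 2 determines exactly when convexity of the values can be dropped under condition (3). Theorems 3–5 give the set-valued stability theory sought in [6], and show that existence and continuous dependence have different thresholds.

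Two finer points are not settled here. We do not claim that the exponents obtained from Theorem 4 for perturbations of $\phi$ and $K$ are optimal. Also, for $p>2$ the operator in Theorem 5(i) depends on $\delta$. In the range $\alpha+1+1/p\le q<\alpha+3/2$, that theorem therefore excludes uniform continuity of the solution map, but does not decide its continuity at a fixed problem.
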